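# TOPRANKING: THE SAMPLE COMPLEXITY OF LEARNING THE BEST ELEMENT FROM RANDOM SUBSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In topranking one has to predict the best of $m$ elements after observing only the winners of random subsets of size $n$. For every nontrivial hypothesis class, we show that the number of tasks needed in the realizable case is

$$\frac{(m/n)^2\,(d_N+\ln(1/\delta))+(m/n)\,d_{DS}}{\epsilon}$$

up to a factor $2^{O(1+\log^*(m/n))}$. Here $d_N$ and $d_{DS}$ are the Natarajan and the Daniely–Shalev-Shwartz dimensions. We also prove that this factor cannot be replaced by a constant. For finite classes without realizability, the best approximation factor of a learner that selects from the class is exactly $2-\frac{n-2}{m-2}$.

*Index Terms*: Machine Learning, Ranking, Sample Complexity, Partial Feedback.

## 1. INTRODUCTION

A customer who buys one of the products on display reveals a preference among those products only. The seller wants to know which product of the whole catalogue would have been chosen. Pelckmans and Suykens [1] named this problem *topranking* and asked how many such incomplete observations suffice. This paper answers the question for general hypothesis classes.

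The model is as follows. A **task** is a context $x\in X$ together with a strict order on $[m]=\{1,\dots,m\}$, whose top element is denoted by $y$. Tasks are i.i.d., and the order may be random given $x$. The learner observes $(x,S,r)$, where $S$ is an independent uniform subset of size $n$, with $2\le n\le m$, and $r$ is the best element of $S$.

A predictor $h:X\to[m]$ has risk $R(h)=\Pr(h(x)\ne y)$. The law of the tasks is *realizable* by a class $\mathcal H$ if $R(h^*)=0$ for some $h^*\in\mathcal H$. Nothing is assumed about the order below its top. Let $L_{\mathcal H}(\epsilon,\delta)$ be the least number of tasks from which some learner attains risk at most $\epsilon$ with probability at least $1-\delta$, for every realizable law. The learner may be randomized, and its output need not belong to $\mathcal H$.

A *pseudo-cube* is a finite nonempty set of vectors in which each vector has, for every coordinate, a neighbour differing from it in exactly that coordinate. The dimension $d_{DS}$ is the largest $k$ such that the restriction of $\mathcal H$ to some $k$ points contains a pseudo-cube [2]. The dimension $d_N$ is defined in the same way with a product of two-element sets in place of the pseudo-cube. One has $d_N\le d_{DS}\le\log_2|\mathcal H|$, and $d_{DS}$ can be arbitrarily large when $d_N=1$ [3].

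Write $z=m/n$. The closest earlier results are the following.

1. **Topranking.** The main bound of [1], its Lemma 2, concerns finite classes and has order $z\ln|\mathcal H|/\epsilon$ for fixed $\delta$. This order is not attainable, as Section 3 shows. With a corrected reduction constant, the argument of [1] gives $O(z^2\ln(|\mathcal H|/\delta)/\epsilon)$. Theorem 1 replaces cardinality by dimensions and is nearly tight for each class separately.

2. **Superset Labels.** The set $\{r\}\cup([m]\setminus S)$ contains $y$. The bound of Liu and Dietterich [4] therefore gives $O\big(z^2(d_N\ln(d_Nm/\epsilon)+\ln(1/\delta))/\epsilon\big)$, the best earlier bound for infinite classes known to us. It does not use that winners come from an order. Using this removes all three logarithms from the $z^2d_N$ term, up to the slowly growing factor above, and leaves no dependence on $m$ except through $z$ and the dimensions.

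3. **Multiclass Learning.** For $n=m$ the optimal order is $(d_{DS}+\ln(1/\delta))/\epsilon$, by Pabbaraju [5], whose learner we call as a subroutine. Both dimensions also appear in agnostic multiclass learning [6]. From [6] we take the idea of turning a finite family of predictors into a list by multiplicative weights.

4. **Bandit and Query Feedback.** In [7, 8] the learner chooses a membership question about $y$ and receives its answer. Here the learner chooses nothing, and it is not told whether $r=y$. The use of successively shorter lists comes from ListCascade [7], which halves the list at each stage. Our stages reduce its length $\ell$ to about $\ln^3\ell$.

5. **Comparisons and Voting.** Label comparisons that are either all given or actively chosen are studied in [9]. In [10] it is shown that rankings of proper subsets do not identify a plurality winner. We use the swap of adjacent candidates from that paper in Corollary 2.

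We write $p=n/m$, $\alpha=(n-1)/(m-1)$ and $q=p\alpha$. A given element lies in $S$ with probability $p$, and a given pair with probability $q$. Note that $z\le1/\alpha\le2z$ and $z^2\le1/q\le2z^2$. The letters $c,C$ denote positive universal constants. We put $\Lambda(u)=C_0^{1+\log^*u}$ for a sufficiently large universal $C_0$, where $\log^*u$ counts the logarithms needed to bring $u$ to at most 1. A *list* $\mu$ assigns a nonempty set $\mu(x)\subseteq[m]$ to each $x$, and $R(\mu)=\Pr(y\notin\mu(x))$. Measurability is assumed throughout.

Section 2 describes the learner, Section 3 contains the proofs, and Section 4 treats linear scoring functions.

## 2. A LIST CASCADE FOR TOPRANKING

We use two published results.

**Fact A** [5]. *For a class of DS dimension $d$ over any label set, there is a learner with error at most $\epsilon$, with probability at least $1-\delta$, given at least $9.64(d+\log(2/\delta))/\epsilon$ i.i.d. realizable labelled examples.*

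**Fact B** [11]. *A set of vectors of length $k$, with at most $K$ values per coordinate and Natarajan dimension at most $d$, has at most $\sum_{i\le d}\binom ki K^{2i}$ elements.*

For a class of partial functions, the DS dimension counts only fully defined pseudo-cubes. Fact A then holds with $\max\{d,1\}$, by the standard device of giving each function a private label wherever it is undefined. A pseudo-cube with at least two coordinates contains no private label, since a neighbour sharing that label would come from the same function. A private label predicted by the learner is replaced by an arbitrary ordinary one.

Our learner repeatedly halves the risk of a current predictor $g$. Suppose $R(g)\le\xi$, where $1/\xi\ge2$ is an integer. The three routines below have parameters $0<\eta\le1$ and $t\ge1$, and use fresh tasks unless stated otherwise.

**Guess.** The inputs are a partial class of DS dimension at most $d$, a predictor $f_0$, and numbers $0<\rho\le1\le\kappa$. Every task supplies a labelled *default* example, and some tasks also supply a labelled *correction*. Examples may be wrong, so the routine enumerates guesses, in the spirit of [12].

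Let $k=\lceil C(d+t)/\eta\rceil\ge4t$, with $C$ so large that $k/\xi$ examples give error at most $\eta\xi/2$ with probability $1-e^{-t}$ in Fact A.

1. Toss $k/\xi$ coins with probability $\xi$ of heads.
2. Collect $8k$ blocks of $1/\xi$ defaults each.
3. From $\lceil4k/(\rho\eta\xi)\rceil$ further tasks, keep the first $\lceil4k\kappa/\eta\rceil$ corrections, or all of them if there are fewer.
4. If there are at most $2k$ heads, do the following for every choice of $k$ blocks and $2k$ kept corrections. Fill the tails with chosen defaults and the heads with chosen corrections, each in their original order, and run the learner of Fact A on this sequence.

The output consists of all resulting predictors together with $f_0$. Guessing whole blocks makes its size bound independent of $\xi$.

**Cover.** The inputs are $g$ and a list $\mu$ with $|\mu(x)|\le K$. Put $\kappa=\min\{K,1/\alpha\}$.

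The first step builds *filters* $\psi:X\times[m]\to\{0,1\}$. If $\kappa\ge1/\xi$, the only filter is $\psi\equiv1$. Otherwise the filters are the output of Guess for the partial class

$$\psi_h(x,i)=\begin{cases}0&\text{if }h(x)=g(x),\\ 1&\text{if }h(x)=i\ne g(x),\\ \text{undefined}&\text{otherwise,}\end{cases}\qquad h\in\mathcal H, \tag{1}$$

with $d=d_N$, $f_0\equiv0$ and parameters $(q,\kappa)$. The default is $((x,u),0)$, where $u=r$ if $\kappa=1/\alpha$, and $u$ is uniform in $\mu(x)$ otherwise. The correction $((x,r),1)$ is supplied when $g(x)\in S$ and $r\in\mu(x)\setminus\{g(x)\}$.

The second step runs Guess once for each filter $\psi$, with all runs sharing the same fresh tasks. The class is $\mathcal H$ with values outside $\mu(x)\cup\{g(x)\}$ made undefined. We use $f_0=g$, parameters $(p,2\kappa^2)$, and the dimension bound

$$d_\mu=\min\{d_{DS},\ 4d_N\ln(2(K+1)^2)\}.$$

The default is $(x,g(x))$. The correction $(x,r)$ is supplied when $r\in\mu(x)\setminus\{g(x)\}$ and $\psi(x,r)=1$. The output $F$ is the union of the outputs of these runs.

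**Shrink.** The inputs are a finite family $F$ and an integer $\ell\ge1$. Put

$$a=\alpha\ell,\qquad b=\min\{1,a\},\qquad \theta=\frac1{\ln(e+a)},\qquad T=\left\lceil\frac{80(\theta\ln|F|+t)}{pb\,\eta\xi}\right\rceil. \tag{2}$$

Give each $f\in F$ weight $1/|F|$, and repeat the following for $l=1,\dots,T$.

1. For each $x$, let $\nu_x(i)$ be the total weight of those $f$ with $f(x)=i$. Sort $[m]$ by decreasing $\nu_x$, breaking ties by index. Let $\mu^l(x)$ consist of the first $\min\{\ell,m\}$ elements. Call two distinct elements *close* if their positions differ by at most $\ell$.
2. Observe $(x,S,r)$. Simultaneously, every $i\in S$ close to $r$ passes mass $\frac12\min\{\nu_x(i),\nu_x(r)\}$ to $r$.
3. Multiply the weight of each $f$ by the factor by which the mass of $f(x)$ changed.

The weights stay positive and sum to one. The output $\mu(x)$ consists of the elements lying in more than half of the sets $\mu^l(x)$, or of an arbitrary element if there are none. This is the list majority of [13], and $|\mu(x)|\le2\ell-1$.

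**Halving the risk.** Put $\ell_1=\lceil\alpha^{-2}\rceil$. Let $\ell_{j+1}=\lceil\ln^3\ell_j\rceil$ if $\ell_j>100$, and $\ell_{j+1}=1$ if $1<\ell_j\le100$. The sequence decreases until it reaches $\ell_J=1$. Put $s_j=J-j+1$. Starting from $\mu_0\equiv[m]$, stage $j$ computes

$$F_j=\mathrm{Cover}(g,\mu_{j-1}),\qquad \mu_j=\mathrm{Shrink}(F_j,\ell_j), \tag{3}$$

with parameters $\eta_j=1200^{-s_j}$ and $t_j=t+s_j+3$. Here $K=m$ at the first stage and $K=2\ell_{j-1}-1$ afterwards. The list $\mu_J$ has size one and is the new predictor.

## 3. PROBABILISTIC GUARANTEES

We begin with the reduction. For a scoring function $f$ with ties broken by index, let $R(f)$ be the risk of its argmax, and let $R^n(f)$ be the probability that its argmax over $S$ differs from $r$. For predictors $h,g$, define

$$\Delta(h,g)=\mathbb E\big[\Pr\big(r\ne h(x)\ \big|\ \text{task},\ h(x)\in S,\ g(x)\in S\big)\big].$$

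**Lemma 1 (Reduction)** *One has $R(f)\le R^n(f)/q$, and this constant is optimal. For $m\ge3$ and $\beta=\frac{n-2}{m-2}$,*

$$\Delta(h,g)\le R(h)\le\Delta(h,g)+(1-\beta)R(g). \tag{4}$$

*Proof:* If the argmax of $f$ is $i\ne y$, then $f$ errs on every $S$ containing $i$ and $y$. If $f$ only exchanges the top two elements, these are its only errors.

For (4), fix a task. The conditional probability in $\Delta$ is 0 if $h$ is right, and 1 if only $g$ is right. If both are wrong, it is at least the conditional probability that $y\in S$. This equals $\beta$ when $h(x)\ne g(x)$, and $\alpha\ge\beta$ otherwise. □

The constant $1/q$ has to replace the logarithmic $n_S$ in Lemma 1 of [1]. The next four lemmas analyse the routines of Section 2.

**Lemma 2 (Dimensions)** *The class (1) has DS dimension at most $d_N$. The class $\mathcal H$ restricted to lists of size at most $K$ has DS dimension at most $\min\{d_{DS},4d_N\ln(2K^2)\}$.*

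*Proof:* A pseudo-cube with $k$ coordinates has at least $2^k$ elements. This follows by induction, on fixing the last coordinate to each of two values.

A binary pseudo-cube on points $(x_1,i_1),\dots,(x_k,i_k)$ is thus the full cube. For the class (1), the all-ones vector shows that $i_j\ne g(x_j)$ and that the $x_j$ are distinct. Hence $\mathcal H$ realizes $\prod_j\{g(x_j),i_j\}$, and $k\le d_N$.

For the second claim, the bound $d_{DS}$ is immediate. Fact B gives $2^k\le(2K^2)^{d_N}\sum_i\binom ki2^{-i}=(2K^2)^{d_N}(3/2)^k$, and $\ln(4/3)>1/4$. □

**Lemma 3 (Guess)** *Suppose each example is declared genuine or not, according to its own task and in a way possibly hidden from the learner. Assume that one member of the partial class agrees with all genuine examples, that $f_0$ agrees with all defaults, and that*

$$\Pr(\text{genuine default})\ge1-\xi,\quad \Pr(\text{correction})\le\kappa\rho\xi,\quad \Pr(\text{genuine correction})\le\rho\xi .$$

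*Then with probability at least $1-5e^{-t}$ some output $f$ satisfies*

$$\Pr(\text{genuine default on which }f\text{ errs})\le\eta\xi,\qquad \Pr(\text{genuine correction on which }f\text{ errs})\le\rho\eta\xi .$$

*With or without these assumptions, Guess uses at most $C(d+t)/(\eta^2\rho\xi)$ tasks, and the logarithm of the number of outputs is at most $C\eta^{-2}(d+t)\ln(2\kappa)$.*

*Proof:* The number of tasks is read off from the routine. The number of outputs is at most $1+2^{8k}(7\kappa/\eta)^{2k}$.

If genuine corrections have probability at most $\rho\eta\xi$, take $f=f_0$. Otherwise, let $Q_0$ and $Q_1$ be the laws of a default and of a correction, conditioned on being genuine. A block is entirely genuine with probability at least $(1-\xi)^{1/\xi}\ge1/4$, and a correction is genuine with probability at least $\eta/\kappa$.

Extend both streams of tasks indefinitely. By Chernoff bounds, each of the following fails with probability at most $e^{-k/4}\le e^{-t}$:

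- there are at most $2k$ heads;
- at least $k$ of the first $8k$ blocks are entirely genuine;
- the tasks of step 3 supply at least $2k$ genuine corrections;
- at least $2k$ of the first $\lceil4k\kappa/\eta\rceil$ corrections are genuine.

Filling the coins from the successive genuine blocks and genuine corrections gives an i.i.d. sample from $(1-\xi)Q_0+\xi Q_1$. On the four events, this sample is one of those tried. Except with probability $e^{-t}$, Fact A turns it into a predictor of error at most $\eta\xi/2$. Its error is then at most $\eta\xi$ under $Q_0$ and at most $\eta$ under $Q_1$. □

**Lemma 4 (Cover)** *If the law is realizable and $R(g)\le\xi$, then with probability at least $1-10e^{-t}$ some $f\in F$ has $R(f)\le R(\mu)+3\eta\xi$. Always $\ln|F|\le C\eta^{-2}(d_\mu+t)\ln(2\kappa)$, and the number of tasks is at most*

$$\frac C{\eta^2\xi}\Big(z^2(d_N+t)\,\mathbf 1[\kappa<1/\xi]+z(d_{DS}+t)\Big). \tag{5}$$

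*Proof:* The bounds on $|F|$ and on the tasks follow from Lemmas 2 and 3, since $d_N\le d_\mu\le d_{DS}$.

We claim that with probability at least $1-5e^{-t}$ some filter satisfies

$$\Pr\big(y\in\mu(x)\setminus\{g(x)\},\ \psi(x,y)=0\big)\le\eta\xi,\qquad \Pr\big(r\in\mu(x),\ \psi(x,r)=1\big)\le2\kappa^2p\xi. \tag{6}$$

If $\kappa\ge1/\xi$, this holds for $\psi\equiv1$, because $\Pr(r\in\mu(x))\le\min\{1,Kp\}\le\kappa p$.

Otherwise, declare a default genuine if $y=g(x)$, and a correction genuine if $r=y$. A task with $y=g(x)$ supplies no correction. Any other task supplies one with probability at most $\min\{p,Kq\}=\kappa q$. A genuine correction occurs with probability exactly $q$ if $y\in\mu(x)\setminus\{g(x)\}$, and never otherwise.

Lemma 3 therefore gives the first part of (6), and also $\Pr(\psi(x,u)=1)\le\eta\xi+R(g)\le2\xi$. For each $i\in\mu(x)$,

$$\Pr(r=i\mid\text{task})\le\kappa p\,\Pr(u=i\mid\text{task}).$$

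When $u=r$ this holds because $\kappa p\ge1$. When $u$ is uniform, the left side is at most $p$ and $\kappa=K$. The second part of (6) follows.

Now consider the second run of Guess for this filter, and call an example genuine if its label is $y$. Corrections have probability at most $2\kappa^2p\xi$ by (6). Let $B$ be the event that $y\in\mu(x)\setminus\{g(x)\}$ and $\psi(x,y)=1$. A task supplies a genuine correction with probability $p$ on $B$, and never outside $B$.

By Lemma 3, some $f$ errs with probability at most $\eta\xi$ within each of the events $\{y=g(x)\}$ and $B$. The remaining tasks have probability at most $R(\mu)+\eta\xi$ by (6). □

The next lemma is where the order is used. A top element that is missing from a list of length $\ell$ has $\ell$ opportunities to beat an element placed above it.

**Lemma 5 (Shrink)** *With probability at least $1-e^{-t}$, the output satisfies $R(\mu)\le162\min_{f\in F}R(f)+\eta\xi$.*

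*Proof:* Fix a minimizer $f$, and let $U_l$ be the factor multiplying its weight in round $l$. Then $\prod_lU_l\le|F|$. Condition on the past and on the task of round $l$.

If $f(x)\ne y$, then $U_l\ge1/2$. Moreover $U_l<1$ requires that $S$ contain $f(x)$ and an element close to it, which has probability at most $2pb$. Thus $\mathbb EU_l^{-\theta}\le1+2pb$.

If $f(x)=y$, then $U_l\ge1$, since $y$ never loses. Suppose in addition that $y\notin\mu^l(x)$. The $\ell$ elements just before $y$ each have at least its mass. Given $y\in S$, let $V$ count those lying in $S$. Then $U_l\ge1+V/2$, $\mathbb EV=a$ and $\mathbb EV^2\le a+a^2$. By the Paley–Zygmund inequality,

$$\Pr(V>a/2)\ge\frac a{4(1+a)}\ge\frac b8 .$$

On this event $V\ge1$, so $(1+V/2)^4\ge3+2V>e+a$ and $U_l^{-\theta}\le e^{-1/4}<4/5$. In this case therefore $\mathbb EU_l^{-\theta}\le1-pb/40$.

The last case has probability at least $R(\mu^l)-R(f)$. Averaging over the task gives

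$$\mathbb E[U_l^{-\theta}\mid\text{past}]\le\exp\Big(-\frac{pb}{40}\big(R(\mu^l)-81R(f)\big)\Big).$$

By Markov's inequality for the corresponding supermartingale, with probability at least $1-e^{-t}$,

$$\frac{pb}{40}\sum_{l=1}^T\big(R(\mu^l)-81R(f)\big)\le\theta\ln|F|+t .$$

Finally $R(\mu)\le\frac2T\sum_lR(\mu^l)$, and (2) gives the claim. □

Call $\mathcal H$ *nontrivial* if two of its members agree at one point and disagree at another.

**Theorem 1 (Sample complexity of topranking)** *Let $\mathcal H$ be nontrivial with $d_{DS}<\infty$. For all $2\le n\le m$, $0<\epsilon\le1/16$ and $0<\delta\le1/8$,*

$$c\,\frac{z^2\big(d_N+\ln\frac1\delta\big)+z\,d_{DS}}\epsilon\ \le\ L_{\mathcal H}(\epsilon,\delta)\ \le\ \frac{\Lambda\big(\min\{z,\frac1\epsilon\}\big)\,z^2\big(d_N+\ln\frac1\delta\big)+\Lambda(z)\,z\,d_{DS}}\epsilon . \tag{7}$$

*Proof:* **Correctness of one halving.** Lemmas 4 and 5 apply at all stages of (3), except with probability $11\sum_je^{-t_j}\le e^{-t}$. They give $R(\mu_j)\le162R(\mu_{j-1})+487\eta_j\xi$. Since $R(\mu_0)=0$,

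$$R(\mu_J)\le487\,\xi\sum_{s\ge1}\frac{162^{s-1}}{1200^s}=\frac{487}{1038}\,\xi<\frac\xi2 .$$

**Cost of one halving.** Two steps of the recursion for $\ell_j$ take any large $\ell$ below $\ln\ell$. Hence $s_j\le C(1+\log^*\ell_j)$. Put $w_j=s_j\eta_j^{-3}$. Then $2^{s_j}w_j\le C^{1+\log^*\ell_j}$, which is at most a constant times $\ln(2\ell_j)$. Consequently

$$\sum_{j:\ \ell_j\le u}w_j\le C^{1+\log^*u},\qquad \sum_{j\ge2}\frac{w_j}{\ln(2\ell_{j-1})}\le C. \tag{8}$$

Note also that $t_j\le5s_jt$ and $\ell_j\le5z^2$. We count tasks in units of $1/\xi$.

*Filters.* By (5), stage $j$ costs at most $Cw_jz^2(d_N+t)$, and costs nothing unless $\kappa<1/\xi$. In that case $\ell_j\le\xi^{-2}$. Indeed, either $1/\alpha<1/\xi$, so that $\ell_1\le\xi^{-2}$, or $j\ge2$ and $\ell_{j-1}\le K<1/\xi$. By (8), the total is at most $C^{1+\log^*\min\{z,1/\xi\}}z^2(d_N+t)$.

*Second steps of Cover.* By (5) and (8), these cost at most $C^{1+\log^*z}z(d_{DS}+t)$ in total.

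*The first Shrink.* Here $a\ge1/\alpha=\kappa$, so $b=1$ and $\theta\ln(2\kappa)\le2$. By (2) and Lemma 4, the cost is at most $Cw_1z(d_{DS}+t)$.

*Later Shrinks.* For $j\ge2$, Lemma 4 gives $\ln|F_j|\le C\eta_j^{-2}(d_N+t_j)\ln^2(2\ell_{j-1})$. Since $\ell_{j-1}\le2\alpha^{-2}$,

$$pb=q\min\{1/\alpha,\ell_j\}\ge c\,q\ln^3(2\ell_{j-1}).$$

Stage $j$ thus costs at most $Cw_jz^2(d_N+t)/\ln(2\ell_{j-1})$. By (8), the total is at most $Cz^2(d_N+t)$.

As $C^{1+\log^*z}=O(z)$, one halving uses at most

$$\frac1\xi\Big(C^{1+\log^*\min\{z,1/\xi\}}\,z^2(d_N+t)+C^{1+\log^*z}\,z\,d_{DS}\Big) \tag{9}$$

tasks.

**Iteration.** Adjoin a new context at which all hypotheses equal 1. This changes neither dimension. With probability $1/2$, the learner replaces each task by one that it generates itself, with this context and the natural order. Under the resulting mixture, $g\equiv1$ has risk at most $1/2$.

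Let $I=\lceil\log_2(1/\epsilon)\rceil$. For $i=1,\dots,I$, apply the halving with $\xi=2^{-i}$ and $t=\ln(1/\delta)+I-i+1$. The failure probabilities sum to at most $\delta$. The final risk is at most $2^{-I-1}$ under the mixture, and hence at most $\epsilon$ under the original law. Since $\sum_i2^i(I-i+1)\le C/\epsilon$ and $d_N\ge1$, summing (9) proves the upper bound.

**Lower bound, dimension terms.** We adapt the usual argument for full labels [2]. Take a pseudo-cube $W$ on points $x_1,\dots,x_k$ with $k\ge2$. Give $x_1$ mass $1-16\epsilon$, and spread the rest evenly over the other points. For a target $v\in W$, the order at $x_i$ has $v_i$ first and the other elements in their natural order.

For neighbours $v,v'$ in coordinate $i$, the winners at $x_i$ differ only if $S$ contains $v_i$ or $v_i'$. This has probability at most $\pi=2p$. If $W$ is a product of two-element sets, place the other element of the $i$-th set second. The winners then differ only if $S$ contains both, and we can take $\pi=q$.

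Let $L\le(k-1)/(32\epsilon\pi)$ and $i\ge2$. With the same contexts and subsets, the samples under $v$ and $v'$ coincide with probability at least $1/2$. The probabilities of an error at $x_i$ under these two targets therefore sum to at least $1/2$. The vectors of $W$ agreeing outside coordinate $i$ form classes of size at least two, so the error probability at $x_i$ averages at least $1/4$ over $W$.

For some target, the expected fraction of errors among $x_2,\dots,x_k$ is thus at least $1/4$. This fraction exceeds $1/16$ with probability at least $1/5>\delta$, and then the risk exceeds $\epsilon$. Taking $k=d_{DS}$ and $k=d_N$ gives both dimension terms whenever the dimension is at least 2.

**Lower bound, confidence term.** Take two hypotheses that agree at $x_0$ and disagree at $x_1$. Give $x_1$ mass $2\epsilon$ and $x_0$ the rest. Use two laws that differ only by exchanging the top two elements at $x_1$. Their samples coincide with probability $(1-2\epsilon q)^L\ge e^{-4\epsilon qL}$, so one of them leads to failure with at least half this probability. Hence $L\ge\ln(1/(2\delta))/(4\epsilon q)$. This also covers dimensions equal to 1. □

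In the product construction, the $2^k$ assignments of orders form a class of scoring functions whose target has $R^n=0$. So $cz^2\ln|\mathcal H|/\epsilon$ tasks can be necessary even under the stronger realizability assumption of [1], which rules out a bound linear in $z$.

**Corollary 1 (Small subsets)** *If $n\le m/\ln^2m$, the terms in $d_{DS}$ can be deleted from (7), at the cost of a constant factor. For each fixed $\epsilon$ one then has $L_{\mathcal H}=\Theta\big(z^2(d_N+\ln(1/\delta))\big)$, uniformly in $\mathcal H,m,n,\delta$.*

*Proof:* Lemma 2 gives $d_{DS}\le4d_N\ln(2m^2)\le Cd_N\sqrt z$, and $\Lambda(z)\le C\sqrt z$. □

The Natarajan dimension thus governs learning from small subsets, although it does not govern learning from full labels. One might expect that $\Lambda$ comes only from the proof. The next theorem shows that some unbounded factor is necessary.

**Theorem 2 (A constant factor does not suffice)** *For every integer $G\ge1$ there are $m$, $\epsilon\le1/16$ and a class with $d_{DS}\le4$ such that, for $n=2$,*

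$$L_{\mathcal H}(\epsilon,1/8)\ge\frac{\sqrt G}{40}\cdot\frac{z^2}\epsilon .$$

*Proof:* **The class.** Number the elements from 0. Put $\gamma=1/(100G)$ and $\omega=\sqrt\gamma$. The domain is a disjoint union of finite affine planes, arranged in $G$ groups that are built one after another.

To build a group, let $\sigma\in\Sigma$ denote all parameters of the earlier groups, where $\Sigma$ is a singleton for the first group. Choose an integer $\lambda\ge1$, and then $N\ge100$ and $\tau=\omega/N$, such that

$$e^{\omega|\Sigma|/\lambda}-1\le\gamma^2,\qquad N\tau^2(\lambda+1)^2\le\gamma. \tag{10}$$

The group has planes $u=1,\dots,N$. The parameters of plane $u$ are a line $D_u$ and a pad $k_u\in\mathbb Z_{M_u}$. Here $M_u\ge\lambda$ is large enough to encode $(D_1,\dots,D_{u-1})$ as an element $D_{<u}\in\mathbb Z_{M_u}$. Put $Y_u=\Sigma\times\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_u}$ and $K_u=|Y_u|$. Plane $u$ has prime order $A_u$, chosen so large that

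$$\tau A_u\ge150\,G\omega,\qquad e^{\tau K_u^2/A_u}-1+\frac{e^{\tau K_u^2}}{A_u+1}\le\Big(\frac\gamma N\Big)^2. \tag{11}$$

Take $m$ large enough to identify each $Y_u$ with a set of nonzero elements. Each choice of all parameters gives a hypothesis. On plane $u$ it equals 0 off $D_u$, and on $D_u$ it equals

$$y_u=(\sigma,\ k_1,\dots,k_{u-1},\ k_u+D_{<u}).$$

**The dimension.** In a pseudo-cube, take a vector with the fewest zeros. It has none, since a neighbour in a zero coordinate would have fewer. None of its coordinates is determined by the others, because it has a neighbour in each.

A nonzero label determines the hypothesis on all earlier groups. Labels $y_u,y_{u'}$ of one group with $u<u'$ determine it on all planes before $u$. Two nonzero values in one plane determine it on that plane. The coordinates therefore lie in one group, in at most two planes, with at most two in each plane. Hence $d_{DS}\le4$.

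**The law.** Each point of plane $u$ has mass $\tau/(A_uZ)$, where $Z$ normalizes the total over all groups. The target lines have total mass $G\omega/Z$, which we call $2\epsilon$. By (11), each plane has mass at least $300\epsilon$.

In plane $u$, the elements outside $Y_u\cup\{0\}$ come last, in a fixed order. Off $D_u$, the element 0 comes first and is followed by $Y_u$ in uniformly random order. On $D_u$, the element $y_u$ comes first and the rest of $Y_u$ is in uniformly random order. The element 0 follows all of $Y_u$ with probability $\lambda/K_u$, and is second otherwise.

Choose all parameters uniformly and independently, and draw a Poisson number of tasks with mean $Z/q$. Each pair is then compared at each point of plane $u$ a Poisson$(\tau/A_u)$ number of times, independently. Comparisons involving an element outside $Y_u\cup\{0\}$ are independent of everything else and can be ignored.

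Call a comparison lost by 0 a *flag*, and call the remaining ones *quiet*. The flags of plane $u$ lie at independent uniform points of $D_u$. They split into a Poisson$(\tau\lambda)$ number of *fake* flags, with winners uniform in $Y_u$, and a Poisson$(\tau(1-\lambda/K_u))$ number of *true* flags, with winner $y_u$. Let the *anchor* of the plane be the location of its first flag if there is one, and an independent uniform point of $D_u$ otherwise.

**One plane.** Fix $y_u$ and the anchor, and let $D_u$ be uniform among the $A_u+1$ lines through the anchor. Compare the quiet comparisons with their *null* law, under which every point behaves as if it were off the line.

There are $K_u^2$ quiet outcomes, each having null probability 1 or $1/2$ given its pair. The likelihood ratios $\mathrm{LR}_D$ of the independent Poisson counts therefore satisfy

$$\mathbb E_{\rm null}[\mathrm{LR}_D\,\mathrm{LR}_{D'}]\le\exp\big(|D\cap D'|\,\tau K_u^2/A_u\big).$$

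Distinct lines through the anchor share one point. By (11), the $\chi^2$ divergence of the mixture from the null law is at most $(\gamma/N)^2$. Its total variation distance is thus at most $\gamma/N$.

**One group.** Fix $\sigma$. We claim that the observations and anchors of the group are within distance $4\gamma$ of an *ideal* law that does not depend on $\sigma$. Under the ideal law the anchors are independent and uniform, the quiet comparisons are null, and there are only fake flags, placed at the anchors.

By (10), except with probability at most $\gamma+\omega^2=2\gamma$, each plane has at most one flag and the group has at most one true flag. Condition on such flag counts. If the true flag is in plane $v$, change variables from $k_v$ to $k_v+D_{<v}$. The new pads are still uniform and independent of the lines and anchors.

Condition also on these pads, the anchors and the fake winners. All flags are now fixed, the lines are independent and uniform through their anchors, and each $y_u$ is a function of $D_1,\dots,D_{u-1}$. Replace the quiet comparisons by null ones in planes $N,N-1,\dots,1$, in that order. When plane $u$ is reached, $D_u$ affects only its own quiet comparisons. The replacements therefore cost at most $\gamma$ in total.

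After these replacements, a true flag differs in law from a fake one only in that the first coordinate of its winner is $\sigma$. So we are within $3\gamma$ of a fixed randomized function of the following counts: for each $u$ and $\sigma'\in\Sigma$, the number of flags in plane $u$ whose winner has first coordinate $\sigma'$. These are independent Poisson variables with means

$$\frac{\tau\lambda}{|\Sigma|}+\tau\Big(1-\frac\lambda{K_u}\Big)\mathbf 1[\sigma'=\sigma].$$

Their $\chi^2$ divergence from the counts without the second term is at most $e^{N\tau|\Sigma|/\lambda}-1\le\gamma^2$. Dropping that term costs at most $\gamma$, which proves the claim.

**Conclusion.** Apply the claim from the last group to the first. All observations and anchors are jointly within $4G\gamma=0.04$ of the product of the ideal laws.

Suppose that $L_{\mathcal H}(\epsilon,1/8)\le Z/(2q)$. The Poisson sample is large enough with probability at least $0.99$, since $Z\ge1500$. It thus yields $f$ with $R(f)\le\epsilon$ with probability at least $0.86$. Such an $f$ is nonzero on a set of mass at most $3\epsilon$, and on at least half the mass of the target lines.

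Pick a plane with probability proportional to the mass of its line. By (10), it has a flag with probability at most $0.01$. Consider the event that it has no flag, that $f$ is nonzero at its anchor, and that $\{f\ne0\}$ has mass at most $3\epsilon$. Under the actual law this event has probability at least $0.86/2-0.01=0.42$. Under the ideal law, the anchor of a plane without flags is uniform and independent of $f$, so the probability is at most $3\epsilon/(300\epsilon)=0.01$.

This contradicts the distance $0.04$. Hence $L_{\mathcal H}(\epsilon,1/8)>Z/(2q)=\sqrt G/(40\epsilon q)$, and $1/q\ge z^2$. □

We finally drop realizability. Corollary 2 of [1] multiplies the entire subset risk by the reduction constant, which has order $z^2$. Inequality (4) avoids this. Let $\hat\Delta(h,g)$ be the average over $L$ tasks of

$$\frac{\mathbf 1[h(x)\in S,\ g(x)\in S,\ r\ne h(x)]}{\Pr(h(x)\in S,\ g(x)\in S\mid x)} .$$

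As in minimum distance estimation [14], let $\hat h$ minimize $\max_{g\in\mathcal H}\hat\Delta(h,g)$ over $h\in\mathcal H$.

**Corollary 2 (Agnostic bound)** *Let $m\ge3$, let $\mathcal H$ be finite, and put $R^*=\min_{h\in\mathcal H}R(h)$ and $u=\ln(2|\mathcal H|^2/\delta)/(qL)$. For any law of the tasks, with probability at least $1-\delta$,*

$$R(\hat h)\le\Big(2-\frac{n-2}{m-2}\Big)R^*+6\sqrt{R^*u}+9u .$$

*There is a class of size two for which no learner with output in $\mathcal H$ attains a smaller factor with $\delta<1/2$, however large $L$ is.*

*Proof:* The summands lie in $[0,1/q]$ and have mean $\Delta(h,g)$. By Bernstein's inequality, with probability at least $1-\delta$ all pairs satisfy $|\hat\Delta-\Delta|\le\sqrt{2\Delta u}+u$. This implies $\sqrt{\hat\Delta}\le\sqrt\Delta+\sqrt u$ and $\sqrt\Delta\le\sqrt{\hat\Delta}+2\sqrt u$.

Let $h^*$ attain $R^*$. By the choice of $\hat h$ and the left part of (4), $\hat\Delta(\hat h,h^*)\le(\sqrt{R^*}+\sqrt u)^2$. Hence $\Delta(\hat h,h^*)\le(\sqrt{R^*}+3\sqrt u)^2$, and the right part of (4) gives the bound.

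For the converse, let $\mathcal H$ consist of the constants 1 and 2, and put $v=(1-\beta)/(2-\beta)$. With probability $v$ the order begins with $1,2$. Otherwise it begins with $j,2,1$, where $j$ is uniform in $\{3,\dots,m\}$. The remaining elements follow in their natural order.

Exchanging 1 and 2 changes a winner only if both lie in $S$ and one of them wins. For such an $S$, they win with equal probabilities $v=(1-v)(1-\beta)$. The exchange therefore preserves the law of the observations, while it swaps the risks $1/(2-\beta)$ and $1$. Under one of the two laws, the learner has risk $(2-\beta)R^*$ with probability at least $1/2$. □

## 4. ILLUSTRATION

Consider the linear recommender of [1]. A context is a tuple of feature vectors $\varphi_1,\dots,\varphi_m\in\mathbb R^d$, and $h_w$ selects $\arg\max_iw^T\varphi_i$, with ties broken by index. This class has $d_N=d_{DS}=d$.

For the lower estimate, use $d$ contexts. In the $j$-th, let $\varphi_1=-\varphi_2$ be the $j$-th unit vector and let all other features vanish. The vectors $w\in\{-1,1\}^d$ realize $\{1,2\}^d$.

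The upper estimate follows the minimum norm idea of [2]. Take a pseudo-cube $W$ with $k>d$ coordinates, and a vector $w_v$ realizing each $v\in W$. Let $P_{j,i}$ be the convex hull of $\{w_v:v_j=i\}$. For fixed $j$ these sets are disjoint, because the set of $w$ selecting a given element is convex. Let $\bar w_v$ be the point of least norm in $\bigcap_jP_{j,v_j}$, and choose $v$ maximizing $\|\bar w_v\|$.

Apply Helly's theorem to these $k$ sets and the open ball of radius $\|\bar w_v\|$. It shows that $\bar w_v$ remains the point of least norm after some coordinate $j$ is dropped. The neighbour $v'$ of $v$ in that coordinate then has $\|\bar w_{v'}\|>\|\bar w_v\|$, a contradiction.

Since $\Lambda(z)=O(z)$, Theorem 1 gives

$$c\,\frac{z^2(d+\ln(1/\delta))}\epsilon\ \le\ L_{\mathcal H}(\epsilon,\delta)\ \le\ C\,\Lambda\big(\min\{z,1/\epsilon\}\big)\,\frac{z^2(d+\ln(1/\delta))}\epsilon .$$

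The catalogue enters these bounds only through the fraction of it that is displayed. The bound obtained from [4] has $d\ln(dm/\epsilon)$ in place of $d$.

## 5. DISCUSSION

Observing only the winner of a random subset has two separate costs. Deciding between two leading candidates requires both to be displayed, which multiplies the Natarajan dimension by $(m/n)^2$. Discovering a candidate requires only that it be displayed, which multiplies the DS dimension by $m/n$. Theorem 1 shows that these two costs determine the sample complexity, up to a factor that grows more slowly than every iterated logarithm. Theorem 2 shows that some unbounded factor remains, in contrast with the case of full labels.

The exact growth of this factor is open. The cascade enumerates exponentially many guesses, so it gives no efficient algorithm. In the agnostic case, the best factor for predictors outside the class is not determined here.

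## 6. REFERENCES

[1] K. Pelckmans and J.A.K. Suykens, "Topranking: predicting the most relevant element of a set."

[2] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proceedings of COLT*, 2014.

[3] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, "A characterization of multiclass learnability," in *Proceedings of FOCS*, 2022.

[4] L.-P. Liu and T.G. Dietterich, "Learnability of the superset label learning problem," in *Proceedings of ICML*, 2014, pp. 1629–1637.

[5] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," arXiv:2604.24749, 2026.

[6] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang, "Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back," arXiv:2511.12659, 2025.

[7] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, "PAC learning with bandit feedback: sharp sample complexity in the realizable setting," arXiv:2605.25678, 2026.

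[8] C. Hutton, A. Melrod, and H. Shao, "PAC learning with query feedback," arXiv:2610.24332, 2026.

[9] G. Yona, S. Moran, G. Elidan, and A. Globerson, "Active learning with label comparisons," in *Proceedings of UAI*, 2022.

[10] D. Halpern, S. Hossain, and J. Tucker-Foltz, "Computing voting rules with elicited incomplete votes," arXiv:2402.11104, 2024.

[11] D. Haussler and P.M. Long, "A generalization of Sauer's lemma," *Journal of Combinatorial Theory, Series A*, vol. 71, pp. 219–240, 1995.

[12] M. Hopkins, D.M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proceedings of COLT*, 2022.

[13] S. Hanneke, S. Moran, and Q. Zhang, "Improved sample complexity for multiclass PAC learning," in *Advances in Neural Information Processing Systems*, 2024.

[14] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.
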